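# Autoregressive and Energy-Based Models Share a Loss Curve: What Lookahead Buys in Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models (ARMs) and energy-based models (EBMs) are in bijection in function space, so their likelihoods have the same minima. The bijection is nonlinear, however, and does not preserve gradient flow. In this paper, we ask whether the two models also learn at the same speed. Starting from the uniform distribution, we prove that each loss curve is at most an absolute constant times a running average of the other, for every data distribution, vocabulary size and sequence length. In particular, the two models obey the same power laws with exponents below one. When the initial excess loss per token is large, both follow one explicit curve at the same learning rate. Finally, we show that the equivalence can fail when training starts from a pretrained model. Under weight decay, the worst-case advantage of the EBM is, up to constants, the squared length of the longest phrase that the initial model can guess.

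## 1. Introduction

An ARM normalizes its scores one token at a time, whereas an EBM normalizes them once over complete responses. Blondel et al. (2025) showed that the soft Bellman equation gives a bijection between the two. It turns the reward of an EBM into the logit of an ARM by adding the value of all continuations. An EBM thus receives lookahead from its partition function, while an ARM has to store it in its logits.

The same authors report an observation that their theory does not cover. In their experiments, the two loss curves stay close throughout training, and the same learning rate is best for both. Equality of the minima gives no reason to expect this. Changing a late reward of an EBM alters every earlier decision, while changing a late logit of an ARM alters none. Moreover, the bijection can stretch norms by a factor proportional to the sequence length.

This leads to our question: does built-in lookahead make a model learn faster? We answer it for gradient flow in function space, where the two models are equally expressive and only the normalization differs.

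**Contributions.**

- We define a curve from the prefix frequencies of the data and show that it controls the training loss (Proposition 1). We make no assumption on the data.
- We deduce that the two loss curves are equivalent up to absolute constants and averaging (Proposition 2), and we identify a regime in which they coincide (Proposition 3).
- We determine the worst-case gap under weight decay around a reference model (Proposition 4). We also treat n-gram parameterizations (Proposition 5).

**Notation.** The vocabulary has size $V\ge2$, and responses have a fixed length $T$. Each of finitely many prompts $x$ is the root of a complete $V$-ary tree of height $T$, whose nodes are response prefixes. Non-leaf nodes are called contexts, and $sa$ is the child of context $s$ along token $a$. Given a data distribution $\rho$ over prompt-response pairs, $\rho(v)$ is the probability of passing through node $v$. A table is a real function on the non-root nodes, and $\|\cdot\|$ is the Euclidean norm. We write $z_+=\max(z,0)$, $\log_+z=(\log z)_+$ and
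$$d(w,u)=w\log(w/u)-w+u.$$
Terms $w\log(\cdot)$ vanish when $w=0$.

## 2. Training EBMs and ARMs in function space

### 2.1 Models

**Model definition.** Let $\pi_{\rm ref}$ be a next-token distribution with full support, and let $p_{\rm ref}$ be its sequence distribution. Tables $r$ and $q$ define an EBM and an ARM by
$$p_r(y|x)\propto p_{\rm ref}(y|x)\exp\sum_{k=1}^T r(xy_{\le k}),\qquad \pi_q(a|s)=\pi_{\rm ref}(a|s)\,e^{q(sa)-V_q(s)}.$$
Here $V_q(s)=\log\sum_a\pi_{\rm ref}(a|s)e^{q(sa)}$, and $V_q=0$ on leaves. **Except in Section 5.1, the reference is uniform**, which corresponds to training from scratch.

**Bijection.** The relation $q(v)=r(v)+V_q(v)$ defines a bijection $q=\mathcal M(r)$, under which the two sequence distributions are equal (Blondel et al., 2025, Proposition 1 and Appendix A.5). Indeed, the values telescope along each response. Since $|V_q(s)|\le\max_a|q(sa)|$, we have
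$$\|\mathcal M^{-1}(q)\|\le2\|q\|.\tag{1}$$

### 2.2 Loss curves

**Gradient flows.** Let $\mathcal E^{\rm ebm}(r)$ and $\mathcal E^{\rm arm}(q)$ be the excess negative log-likelihoods, that is, the KL divergences from $\rho$ to the models, averaged over prompts. Their gradient flows, started at zero, are
$$\dot r(v)=\rho(v)-p_r(v),\qquad \dot q(sa)=\rho(sa)-\rho(s)\pi_q(a|s).$$
Here $p_r(v)$ is the probability of passing through $v$ when the prompt is drawn from $\rho$ and the response from the EBM. The first flow couples a whole tree. The second, teacher forcing, treats each context separately.

We denote the excess losses at time $t$ by $\Delta^{\rm ebm}(t)$ and $\Delta^{\rm arm}(t)$, and their common initial value by $\Delta_0$.

**Running averages.** Besides the usual average $\frac1t\int_0^t\Delta$, we use
$$\overline\Delta(t)=\Big(\int_0^1\sqrt{\Delta(z^2t)}\,dz\Big)^2.$$
If $\Delta(t)=t^{-\alpha}$ with $0<\alpha<1$, then $\overline\Delta(t)=t^{-\alpha}/(1-\alpha)^2$.

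**Why per-token rewards.** One could instead give the EBM one parameter per complete response. This can be exponentially slower. If the first token of the data is fixed and the others are uniform, the squared gradient norm of that model never exceeds $V^{1-T}$. Its loss is therefore at least $\log V-tV^{1-T}$, whereas the ARM curve does not depend on $T$.

## 3. From prefix frequencies to loss curves

**Unresolved information.** Fix a context $s$ and sort the masses $\rho(sa)$ as $w_1\le\dots\le w_V$. For the $j$ rarest tokens, define
$$\nu_j=\frac1j\sum_{a\le j}w_a,\qquad M_j=\sum_{a\le j}w_a\log\frac{w_a}{\nu_j},\qquad \tau_j=\frac{1+\log(w_j/\nu_j)}{w_j},$$
with $M_0=0$, and $\tau_j=\infty$ if $w_j=0$. The quantity $M_j$ is the loss incurred by treating these tokens as equally likely. We can think of $\tau_j$ as the time needed to lift token $j$ above them.

Let $j_s(t)$ be the largest $j$ with $\tau_j\ge t$, or $0$ if there is none. We set
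$$m_s(t)=M_{j_s(t)},\qquad m(t)=\sum_s m_s(t).$$
This curve depends only on the data.

> **Proposition 1 (Frequencies control the loss).** For all $V$, $T$, $\rho$ and $t>0$,
> $$\min\{\Delta^{\rm ebm}(t),\Delta^{\rm arm}(t)\}\ge\tfrac12\,m(20t),\qquad \Delta^{\rm arm}(40t)\le\frac{10}{t}\int_0^tm.$$

The proof is in Appendix A.2. The lower bound says that lookahead cannot resolve rare prefixes early. The EBM may place far too much mass on a rare subtree, and it then receives a large gradient there. However, that part of the gradient only flattens the rewards within each level of the subtree. Useful differences between rewards must come from the data term, which is small.

## 4. Comparing the two loss curves

### 4.1 Equivalence up to constants

> **Proposition 2 (Equivalence of loss curves).** For all $V$, $T$, $\rho$ and $t>0$,
> $$\Delta^{\rm arm}(800t)\le\frac{20}{t}\int_0^t\Delta^{\rm ebm},\qquad \Delta^{\rm ebm}(t)\le33\,\overline{\Delta^{\rm arm}}(t).$$
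> In particular, for an absolute constant $C_0$,
> $$\Delta^{\rm arm}\le C_0\,\overline{\Delta^{\rm ebm}}\qquad\text{and}\qquad\Delta^{\rm ebm}\le C_0\,\overline{\Delta^{\rm arm}}.$$

> **Corollary 1 (Same scaling laws).** Let $0<\alpha<1$. Suppose that one curve is at most $Bt^{-\alpha}$ on $(0,t_1]$ and at least $bt^{-\alpha}$ on $[t_0,t_1]$. Then the other lies between $c\,bt^{-\alpha}$ and $C\,Bt^{-\alpha}$ on $[\eta t_0,\eta t_1]$, where $c,C,\eta>0$ depend only on $\alpha$ and $B/b$.

Both statements are proved in Appendix A.3. We have not optimized the constants.

**Averaging is necessary.** If the data consist of a single response, then
$$\Delta^{\rm arm}(t)\ge\frac{T}{2+2t},\qquad\limsup_{t\to\infty}\,t\,\Delta^{\rm ebm}(t)\le1\tag{2}$$
(Appendix A.3). Hence no inequality $\Delta^{\rm arm}(Ct)\le C\Delta^{\rm ebm}(t)$ holds uniformly in $T$.

### 4.2 A common curve

Let $\kappa(sa)=V\rho(sa)/\rho(s)$, with $\kappa(sa)=1$ if $\rho(s)=0$. Summing over non-root nodes, define
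$$\Phi(t)=\sum_v\rho(v)\big(\log\kappa(v)-t\rho(v)\big)_+.$$

> **Proposition 3 (Common loss curve).** For both models and all $t\ge0$,
> $$\Phi(t)-2T\le\Delta(t)\le\Phi(t)+T+3\sqrt{T\Delta_0}.$$
> Moreover,
> $$\sup_{t\ge0}\,|\Delta^{\rm arm}(t)-\Delta^{\rm ebm}(t)|\le3\sqrt{T\Delta_0}.$$

The proof is in Appendix A.4. Once divided by their initial value, the two curves merge uniformly in time as $\Delta_0/T\to\infty$, with no rescaling of the learning rate. Since $\Delta_0/T$ equals $\log V$ minus the entropy per token, this covers growing vocabularies with bounded entropy per token, at any length.

## 5. Reference models and shared parameters

### 5.1 Training from a reference model

We now allow a non-uniform reference. The bound $\Delta^{\rm ebm}\le33\,\overline{\Delta^{\rm arm}}$ still holds, because it uses only (1). The opposite comparison fails. For every $T\ge2$, Appendix A.5 gives a reference that has nearly memorized one response, together with data and a time $t$, such that
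$$\Delta^{\rm arm}(t)\ge c\,T^2\cdot\frac1t\int_0^t\Delta^{\rm ebm},\tag{3}$$
where $c>0$ is absolute.

**Weight decay.** For regularized training, we can identify the order of the worst-case gap for each reference. For either model, let
$$K(t)=\min_\theta\ \mathcal E(\theta)+\frac{\|\theta\|^2}{2t}.$$
Let $H_t$ be the length of the longest phrase that has reference probability at least $1/t$ after some context.

> **Proposition 4 (Gap under weight decay).** Suppose that $\pi_{\rm ref}(a|s)\ge t^{-1/4}$ for all $s$ and $a$. Then, for every $\rho$,
> $$\tfrac14K^{\rm ebm}(t)\le K^{\rm arm}(t)\le3400\,H_t^2\,K^{\rm ebm}(t).$$
> Conversely, for every such reference, take the context preceding a longest phrase as the prompt and its completions as the responses. Then some $\rho$ satisfies
> $$K^{\rm arm}(t)\ge H_t^2\,K^{\rm ebm}(t)/2048>0.$$

The proof is in Appendix A.5. An EBM can promote a predictable phrase by spreading a small reward over its tokens. An ARM must store the accumulated reward at each of them.

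For the uniform reference, $H_t=\min\{T,\lfloor\log t/\log V\rfloor\}$. The gap under weight decay is therefore unbounded even from scratch, although it grows slowly. In particular, the absolute constants of Proposition 2 do not come from an equivalence of parameter norms.

### 5.2 N-gram models

Return to the uniform reference, with one prompt. Give each position $k$ one parameter for every string of length $1,\dots,\min(n,k)$. The reward or logit of a prefix of length $k$ is the sum of the position-$k$ parameters of its suffixes. We run gradient flow on these parameters, starting from zero.

> **Proposition 5 (N-gram models).** For all $V$, $T$, $\rho$ and $n$,
> $$\Delta^{\rm ebm}\le33\,\overline{\Delta^{\rm arm}},\qquad\Delta^{\rm arm}\le(1+8n^2)\,\overline{\Delta^{\rm ebm}}.$$

The proof is in Appendix A.6. The data need not be Markov.

## 6. Related work

**Local and global normalization.** Equal expressivity is classical for weighted and probabilistic grammars (Abney et al., 1999; Smith & Johnson, 2007). It can fail when scores see only part of the input (Andor et al., 2016) or must be computed efficiently (Lin et al., 2021). The correspondence between rewards and soft Q-functions is used by Garg et al. (2021) and Rafailov et al. (2024). The closest work is Blondel et al. (2025), who prove equality of the minima and explicitly leave optimization error aside. Sountsov & Sarawagi (2016) and Goyal et al. (2019) compare the two normalizations experimentally. We know of no earlier theorem comparing their loss curves.

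**Softmax training dynamics.** The idea that a loss curve measures the mass of patterns not yet learned appears in Hutter (2021) and Michaud et al. (2023). Kunstner et al. (2024) prove, in a simple imbalanced setting, that gradient flow is slow on rare classes. Kunstner & Bach (2025) derive scaling laws for Zipfian bigrams with the square loss. Benhaim et al. (2026) treat the cross-entropy in the large-vocabulary limit by comparison with a decoupled flow. Tsiolis et al. (2026) study sequential learning by SGD in multiclass logistic regression.

These works obtain precise rates for particular data models and locally normalized predictors. Propositions 1 and 3 are non-asymptotic, hold for arbitrary data, and cover the coupled dynamics of global normalization.

**Proof techniques.** Lemma 1 collects standard consequences of convexity for gradient flows (see Brezis, 1973). The proof of Proposition 4 establishes a truncated, nonlinear Hardy-type inequality on the prefix tree. Testing an inequality against a truncation of its solution is a familiar device from elliptic equations.

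## 7. Conclusion

**Significance.** The equivalence between ARMs and EBMs extends from their minima to their loss curves. From a uniform start, teacher forcing stays within an absolute constant of the running average of a model with exact lookahead. A polynomial advantage for the EBM can appear once the initial model makes long phrases predictable.

**Limitations.** Our results concern exact gradient flow and weight decay, for tables and n-gram parameters at a fixed response length. They do not cover Transformers, Adam or sampling noise. They therefore give a function-space counterpart of the experiment of Blondel et al. (2025), rather than an analysis of that experiment. The bound on the difference in Proposition 3 is informative only when $\Delta_0>9T$. We do not know whether the second inequality of Proposition 2 holds with the usual running average.

## References

- Abney, McAllester, Pereira. Relating probabilistic grammars and automata. ACL, 1999.
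- Andor et al. Globally normalized transition-based neural networks. ACL, 2016.
- Benhaim, Bach, Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.
- Blondel, Sander, Vivier-Ardisson, Liu, Roulet. Autoregressive language models are secretly energy-based models. arXiv:2512.15605, 2025.
- Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. NeurIPS, 2021.
- Goyal, Dyer, Berg-Kirkpatrick. An empirical investigation of global and local normalization for recurrent neural sequence models using a continuous relaxation to beam search. arXiv:1904.06834, 2019.
- Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- Kunstner, Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227, 2025.
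- Kunstner, Yadav, Milligan, Schmidt, Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449, 2024.
- Lin, Jaech, Li, Gormley, Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.
- Michaud, Liu, Girit, Tegmark. The quantization model of neural scaling. NeurIPS, 2023.
- Rafailov, Hejna, Park, Finn. From r to Q\*: Your language model is secretly a Q-function. COLM, 2024.
- Smith, Johnson. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics*, 2007.
- Sountsov, Sarawagi. Length bias in encoder decoder models and a case for global conditioning. arXiv:1606.03402, 2016.
- Tsiolis, Wu, Thrampoulidis, Erdogdu. SGD in multiclass logistic regression: Sequential learning and scaling laws. arXiv:2609.07868, 2026.

## A. Proofs

### A.1 Lemmas

> **Lemma 1 (Convex gradient flows).** Let $\mathcal E\ge0$ be smooth and convex, let $\theta_t$ be its gradient flow from $0$, and let $\Delta(t)=\mathcal E(\theta_t)$. Then $\Delta$ and $-\dot\Delta=\|\nabla\mathcal E(\theta_t)\|^2$ are nonincreasing. For every $\theta$,
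> $$\int_0^t\Delta+\tfrac12\|\theta_t-\theta\|^2\le t\,\mathcal E(\theta)+\tfrac12\|\theta\|^2.\tag{4}$$
> Moreover, $\Delta(t)\le\frac1t\int_0^t\Delta\le\overline\Delta(t)$ and $\|\theta_t\|^2\le16\,t\,\overline\Delta(t)$.

*Proof.* The squared gradient norm has derivative $-2\nabla\mathcal E^\top\nabla^2\mathcal E\,\nabla\mathcal E\le0$. Convexity gives $\frac{d}{dt}\frac12\|\theta_t-\theta\|^2\le\mathcal E(\theta)-\Delta(t)$, hence (4).

The function $g(z)=\sqrt{\Delta(z^2t)}$ is nonincreasing, so
$$\frac1t\int_0^t\Delta=\int_0^12z\,g(z)^2\,dz\le\int_0^12g(z)\Big(\int_0^zg\Big)dz=\overline\Delta(t).$$
Finally, monotonicity of the gradient norm gives $\|\dot\theta_{t'}\|^2\le2\Delta(t'/2)/t'$. Integrating the square root, with $t'=2z^2t$, yields $\|\theta_t\|\le4\sqrt t\int_0^1g$. ∎

Suppose that every parameter $\theta$ of one model has a counterpart in a second model with the same loss and with norm at most $\beta\|\theta\|$. Applying (4) to the second model, at the counterpart of $\theta_t$, gives
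$$\Delta^{\rm second}(t)\le(1+8\beta^2)\,\overline{\Delta^{\rm first}}(t).\tag{5}$$

> **Lemma 2 (Quadratic bounds).** Let $w\ge0$ and $u>0$.
>
> (i) We have $d(w,u)\le(w-u)^2/u$. If $w>0$, then also $d(w,u)\le\frac{1+\log_+(w/u)}{w}(w-u)^2$.
>
> (ii) If $\bar w\ge\max(w,u)$, then $d(w,u)\ge\frac{1+\log(\bar w/u)}{5\bar w}(w-u)^2$.

*Proof.* Taylor's formula gives $d(w,u)=\chi(w/u)(w-u)^2/u$, where
$$\chi(X)=\int_0^1\frac{1-z}{1-z+zX}\,dz$$
is decreasing and $\chi(0)=1$. For $X\ge1$, the integral shows that
$$\tfrac12\le X\chi(X)\le\frac{X\log X}{X-1}\le1+\log X.$$
This proves (i), taking $X=w/u$ when $w\ge u$ and using the first bound otherwise.

We also have $X\chi(X)\ge d(X,1)/X\ge\log X-1$. Together with $4X\chi(X)\ge2$, this gives $5X\chi(X)\ge1+\log X$. Part (ii) follows with $X=\bar w/u$, since $\chi(w/u)\ge\chi(X)$. ∎

> **Lemma 3 (Rare subtrees are learned slowly).** Let $\mathcal B$ be a set of non-root nodes that contains all descendants of its elements. For $v\in\mathcal B$, let $\nu(v)$ be the mean of $\rho$ over the siblings of $v$ in $\mathcal B$, including $v$. Then both models satisfy
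> $$\Delta(t)\ge\sum_{v\in\mathcal B}\rho(v)\log\frac{\rho(v)}{\nu(v)}-t\min\Big\{\sum_{v\in\mathcal B}\rho(v)^2,\ 2\sum_{v\in\mathcal B}(\rho(v)-\nu(v))^2\Big\}.$$

*Proof.* We begin with the EBM. Partition $\mathcal B$ into blocks. A block $B$ consists of the children in $\mathcal B$ of one context outside $\mathcal B$, together with all their descendants. Let $P$ and $Q$ be the data and model probabilities of entering $B$, and let $\rho_B$ and $p_B$ be the conditional distributions on its leaves. By the chain rule, the loss is at least the sum over blocks of $P\,\mathrm{KL}(\rho_B,p_B)$. Blocks with $P=0$ contribute nothing to either side.

Fix a block. Write $f^\circ$ for the restriction of a table $f$ to $B$, minus its mean on each level of $B$. This operation is an orthogonal projection. Let $R^\circ$ be the sum of $r^\circ$ along a path, and let $U$ be the uniform distribution on the leaves of $B$.

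Every path meets each level once, and $U$ is uniform on each level. Hence $p_B\propto Ue^{R^\circ}$ and $\mathbb E_UR^\circ=0$. Exponential tilting increases the mean, so
$$\langle r^\circ,p_r\rangle=Q\,\mathbb E_{p_B}R^\circ\ge0.$$
It follows that $\frac{d}{dt}\frac12\|r^\circ\|^2=\langle r^\circ,\rho-p_r\rangle\le\langle r^\circ,\rho^\circ\rangle$, and thus $\|r^\circ\|\le t\|\rho^\circ\|$. By Jensen's inequality,
$$\begin{aligned}P\,\mathrm{KL}(\rho_B,p_B)&=P\,\mathrm{KL}(\rho_B,U)-\langle\rho^\circ,r^\circ\rangle+P\log\mathbb E_Ue^{R^\circ}\\&\ge P\,\mathrm{KL}(\rho_B,U)-t\|\rho^\circ\|^2.\end{aligned}$$
The chain rule identifies the first term as $\sum_{v\in B}\rho(v)\log(\rho(v)/\nu(v))$.

It remains to bound $\|\rho^\circ\|^2$. By projection, it is at most $\sum_{v\in B}\rho(v)^2$. For the other bound, note that $\rho^\circ=\rho-\nu$ on the top level. On lower levels,
$$\rho^\circ(sa)=\rho(sa)-\nu(sa)+\rho^\circ(s)/V.$$
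The differences $\rho-\nu$ sum to zero over siblings, so
$$\|\rho^\circ\|^2\le\sum_{v\in B}(\rho(v)-\nu(v))^2+\|\rho^\circ\|^2/V.$$
Since $V\ge2$, this gives the second bound.

For the ARM, take as blocks the sets of siblings in $\mathcal B$, and replace $p_r(sa)$ by $\rho(s)\pi_q(a|s)$. The same argument applies, with one level per block. ∎

> **Lemma 4 (A softmax overestimates its tail).** Let $0\le w_1\le\dots\le w_V$ have sum $W>0$. Let $\dot q=w-u$ and $q(0)=0$, where $u_a=We^{q_a}/\sum_be^{q_b}$. At all times, $u_1\le\dots\le u_V$ and
> $$U_j:=\sum_{a\le j}u_a\ \ge\ W_j:=\sum_{a\le j}w_a\qquad\text{for all }j.$$
> In particular, $u_j\ge\nu_j$.

*Proof.* Put $\zeta=W/\sum_be^{q_b}$ and $\xi_a=e^{-q_a}$, so that $u_a=\zeta/\xi_a$ and $\dot\xi_a=\zeta-w_a\xi_a$. Then
$$\xi_a(t)=e^{-w_at}+\int_0^te^{-w_a(t-t')}\zeta(t')\,dt'$$
is nonincreasing in $w_a$, which proves the ordering. Differentiation also shows that
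$$h_a(t):=e^{w_at}\xi_a\,(w_a-u_a)=w_a-\zeta(0)-\int_0^te^{w_at'}\dot\zeta(t')\,dt'.$$

Whenever $h_a$ is nondecreasing in $a$, the differences $w_a-u_a$ are first nonpositive and then nonnegative. They sum to zero, so $U_j\ge W_j$ for all $j$. Summation by parts then gives
$$\dot\zeta=-\frac\zeta W\sum_au_a(w_a-u_a)=-\frac\zeta W\sum_{j<V}(u_{j+1}-u_j)(U_j-W_j)\le0.$$

This applies at time zero. If $\dot\zeta\le0$ on $[0,t_0]$, the formula for $h_a$ gives $h_b(t_0)-h_a(t_0)\ge w_b-w_a$ for $b>a$. Tokens of equal mass always have equal $h_a$. By continuity, $h$ remains ordered slightly beyond $t_0$, and so $\dot\zeta\le0$ there too. Hence $\dot\zeta\le0$ and $h$ is ordered at all times. Finally, $u_j\ge U_j/j\ge\nu_j$. ∎

### A.2 Proof that frequencies control the loss (Proposition 1)

We have $M_j=\sum_{a\le j}d(w_a,\nu_j)$, and the mean $\nu_j$ minimizes this sum over the second argument. Therefore
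$$M_a-M_{a-1}\ge d(w_a,\nu_a)\ge0.\tag{6}$$
In particular, $m_s$ is nonincreasing.

**Lower bound.** Let $\sigma=20t$, and let $\mathcal B$ contain the $j_s(\sigma)$ rarest children of each context $s$.

We first check that $\mathcal B$ contains the descendants of its elements. Since $w_j/\nu_j\le V$, every $v\in\mathcal B$ has $\rho(v)\le(1+\log V)/\sigma$. Suppose that $v$ is a context of positive mass, and put $X=w_V/\nu_V\in[1,V]$ for its children. Since $(1+\log X)/X$ is decreasing,
$$\tau_V=\frac{V}{\rho(v)}\cdot\frac{1+\log X}{X}\ge\frac{1+\log V}{\rho(v)}\ge\sigma.$$
So all children of $v$ lie in $\mathcal B$. This also holds if $\rho(v)=0$.

For $j=j_s(\sigma)$, Lemma 2(ii) with $\bar w=w_j$ gives $\sum_{a\le j}(w_a-\nu_j)^2\le5M_j/\sigma$. Lemma 3 then yields
$$\Delta(t)\ge(1-10t/\sigma)\,m(\sigma)=m(20t)/2.$$

**Upper bound.** Fix a context $s$ of positive mass, and use the notation of Lemma 4. Its contribution to the ARM loss is $f=\sum_ad(w_a,u_a)$, and $G:=\|w-u\|^2=-\dot f$. Fix $\sigma>0$, and set $j=j_s(\sigma)$ and $J=\int_0^\sigma m_s$. Note that $\sigma M_j\le J$. We decompose the loss as
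$$f=F+d(W_j,U_j)+\sum_{a>j}d(w_a,u_a),\qquad F=\sum_{a\le j}w_a\log\frac{w_a/W_j}{u_a/U_j},$$
and bound the three terms.

*Frequent tokens.* For $a>j$, we have $\tau_a<\sigma$ and $u_a\ge\nu_a$. By Lemma 2(i), the last sum is at most $\sigma G$.

*Distribution among rare tokens.* If $j=0$, then $F=0$. Otherwise, restrict all vectors to the first $j$ tokens. Let $q^\circ$ be the centered logits and $\pi=u/U_j$ their softmax. Then $F$ is a nonnegative convex function of $q^\circ$, with gradient $W_j\pi-w$ and value $M_j$ at zero. Since $\langle q^\circ,\pi\rangle\ge0$ and $U_j\ge W_j$,
$$\frac d{dt}\tfrac12\|q^\circ\|^2=\langle q^\circ,w-U_j\pi\rangle\le\langle q^\circ,w-W_j\pi\rangle\le M_j-F.$$
Thus $\int_0^tF\le tM_j\le tJ/\sigma$.

*Total mass of rare tokens.* This term vanishes if $j\in\{0,V\}$. Otherwise, put $n=\min(j,V-j)$. The entries of $w-u$ sum to zero, so $(U_j-W_j)^2\le nG$.

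If $\nu_j\ge1/(4\sigma)$, Lemma 2(i) gives $d(W_j,U_j)\le G/\nu_j\le4\sigma G$.

Suppose instead that $\nu_j<1/(4\sigma)$. Then
$$d(W_j,U_j)\le U_j-W_j\le\sqrt{nG}\le\sigma G+\frac n{4\sigma}.$$
We claim that $n\le11J$. For $j<a\le j+n$, we have $w_a\ge1/\tau_a>1/\sigma>4\nu_j$ and $a\le2j$. Hence
$$\nu_a\le\Big(1-\frac{3j}{4a}\Big)w_a\le\tfrac58w_a,$$
and (6) gives $M_a-M_{a-1}\ge(\log\frac85-\frac38)w_a\ge w_a/11$.

At any time $t'$, the tokens with $w_a\le1/t'$ form an initial segment, and each has $\tau_a\ge t'$. Therefore
$$m_s(t')\ge\sum_a(M_a-M_{a-1})\,\mathbf 1\{t'\le1/w_a\}.$$
When we integrate over $[0,\sigma]$, each token $j<a\le j+n$ contributes at least $1/11$. This proves the claim.

*Conclusion.* In all cases, and at all times,
$$f\le F+5\sigma G+3J/\sigma.$$
Take $t=40\sigma$ and integrate over $[t/2,t]$. Since $f$ is nonincreasing,
$$\tfrac t2f(t)\le40J+\tfrac t8f(t/2)+60J.$$
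Thus, for every $t>0$,
$$tf(t)\le200\int_0^{t/40}m_s+\tfrac12\cdot\tfrac t2f(t/2).$$
Iterating gives $tf(t)\le400\int_0^{t/40}m_s$. Summing over contexts completes the proof. ∎

### A.3 Proof of equivalence (Proposition 2 and Corollary 1)

By Proposition 1,
$$\Delta^{\rm arm}(800t)\le\frac{10}{20t}\int_0^{20t}m=\frac{10}t\int_0^tm(20t')\,dt'\le\frac{20}t\int_0^t\Delta^{\rm ebm}.$$
The second inequality follows from (1) and (5), with $\beta=2$. By Lemma 1, we may take $C_0=16000$.

For the corollary, let $\Delta'$ be the other curve. On $(0,t_1]$, it is at most $B't^{-\alpha}$, where $B'=C_0B/(1-\alpha)^2$. For $t\in[t_0,t_1]$, split the integral defining $\overline{\Delta'}(t)$ at $z=\sqrt\eta$. This gives
$$\sqrt{b/C_0}\;t^{-\alpha/2}\le\sqrt{\overline{\Delta'}(t)}\le\frac{\sqrt{B'}\,\eta^{(1-\alpha)/2}}{1-\alpha}\,t^{-\alpha/2}+\sqrt{\Delta'(\eta t)}.$$
Choose $\eta<1$ so that the first term on the right is at most half of the left side. Then $\Delta'(\eta t)\ge bt^{-\alpha}/(4C_0)$. ∎

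**Proof of (2).** At each context along the response, the error probability $\varepsilon$ of the ARM satisfies
$$\dot\varepsilon=-\tfrac V{V-1}\,\varepsilon^2(1-\varepsilon)\ge-2\varepsilon^2,\qquad\varepsilon(0)\ge\tfrac12.$$
Hence $\Delta^{\rm arm}\ge T\varepsilon\ge T/(2+2t)$. For the EBM, the coordinate of the observed leaf alone gives $-\dot\Delta\ge(1-e^{-\Delta})^2$. Thus $\Delta\to0$ and $\liminf\frac d{dt}(1/\Delta)\ge1$. ∎

### A.4 Proof of the common curve (Proposition 3)

**Lower bound.** Let $\mathcal B=\{v:t\rho(v)\le1+\log_+\kappa(v)\}$. The function $(1+\log_+X)/X$ is decreasing, so $\mathcal B$ selects the rarest children of each context. If $v\in\mathcal B$, then $t\rho(v)\le1+\log V$, and the same monotonicity puts all children of $v$ in $\mathcal B$.

Lemma 3 therefore applies, with $\nu(sa)\le\rho(s)/V$. It gives
$$\Delta(t)\ge\sum_{v\in\mathcal B}\rho(v)\big(\log\kappa(v)-t\rho(v)\big).$$
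Nodes outside $\mathcal B$ contribute zero to $\Phi(t)$. On $\mathcal B$, the negative part of $\log\kappa-t\rho$ is at most $1+\log_+(1/\kappa)$. Since $X\log_+(1/X)\le1/e$, we have $\sum_a\rho(sa)\log_+(1/\kappa(sa))\le\rho(s)/e$. The masses sum to one on each level, so
$$\Delta(t)\ge\Phi(t)-(1+1/e)T.\tag{7}$$

**Upper bound.** Fix $t>0$ and set $\theta(v)=\min\{t\rho(v),\log_+\kappa(v)\}$. At every context, $\frac1V\sum_ae^{\theta(sa)}\le2$.

In both models, $\mathcal E(\theta)$ equals $\Delta_0-\langle\rho,\theta\rangle$ plus an expected log-normalizer, which is consequently at most $T\log2$. Using $\Delta_0=\sum_v\rho(v)\log\kappa(v)$, we obtain
$$\mathcal E(\theta)\le\Phi(t)+T\log2.$$
Term-by-term integration shows that $t\Phi(t)+\frac12\|\theta\|^2=\int_0^t\Phi$. Combining (4) and (7) now gives
$$\|\theta_t-\theta\|^2\le2\gamma tT,\qquad\gamma=1+1/e+\log2<2.07.$$
By Lemma 1, $\|\nabla\mathcal E(\theta_t)\|^2\le\Delta_0/t$. Convexity yields
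$$\Delta(t)\le\mathcal E(\theta)+\|\nabla\mathcal E(\theta_t)\|\,\|\theta_t-\theta\|\le\Phi(t)+T\log2+\sqrt{2\gamma T\Delta_0}.$$

The two curves thus differ by at most $\gamma T+\sqrt{2\gamma T\Delta_0}$. This is at most $3\sqrt{T\Delta_0}$ when $\Delta_0\ge9T$. When $\Delta_0<9T$, the claim holds because both curves lie in $[0,\Delta_0]$. ∎

### A.5 Proof of the gap under weight decay (Proposition 4)

The first inequality follows from (1). Write $H=H_t$ and $\lambda=\frac14\log t$. The assumption implies $t\ge16$ and $H\ge1$.

**Truncated values.** Fix $r$ and let $q=\mathcal M(r)$. On all nodes, define
$$\varphi=\min(|V_q|,\lambda),\qquad\psi=(|V_q|-\lambda)_+.$$
We claim that
$$\|\varphi\|\le4H\|r\|.\tag{8}$$
Let $h=H+1$, and let $D(s)$ be the possibly empty set of nodes $h$ levels below $s$. These sets are disjoint, and $p_{\rm ref}(v|s)\le1/t$ for $v\in D(s)$.

Let $g(s)$ be the sum, over $k=1,\dots,h$, of the largest value of $|r|$ found $k$ levels below $s$, with empty levels contributing zero. Each of these $h$ functions has norm at most $\|r\|$, so $\|g\|\le h\|r\|$. If $D(s)$ is nonempty, unrolling the Bellman equation for $h$ steps gives
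$$|V_q(s)|\le g(s)+\log\sum_{v\in D(s)}p_{\rm ref}(v|s)\,e^{\varphi(v)+\psi(v)}.$$
Extract the maximum of $\psi$ from the logarithm, use $e^\varphi\le1+e^\lambda\varphi$, and apply Cauchy–Schwarz. Since $e^\lambda t^{-1/2}\le\frac12$, we get
$$|V_q(s)|\le g(s)+\sum_{v\in D(s)}\psi(v)+\frac12\Big(\sum_{v\in D(s)}\varphi(v)^2\Big)^{1/2}.$$
This also holds when $D(s)$ is empty.

Multiply by $\varphi(s)\le\lambda$ and sum over $s$. As $\varphi|V_q|=\varphi^2+\lambda\psi$, we obtain
$$\|\varphi\|^2+\lambda\sum\psi\le\|\varphi\|\,\|g\|+\lambda\sum\psi+\tfrac12\|\varphi\|^2.$$
The terms in $\psi$ cancel, and (8) follows from $h\le2H$.

**Clipping the logits.** Let $L=5\lambda$ and $N=\|\min(|q|,2L)\|$. By (8),
$$N\le\|r\|+10\|\varphi\|\le41H\|r\|.$$
At each context, let $b$ be the largest logit. Raise all logits below $b-L$ to $b-L$. Then shift all logits so that their maximum is the point of $[-L,L]$ nearest to $b$. Call the result $\tilde q$. In each of the cases $b>L$, $|b|\le L$ and $b<-L$, we have $|\tilde q|\le\min(|q|,2L)$. Hence $\|\tilde q\|\le N$.

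Raising the logits multiplies the normalizer by at most $1+t^{1/4}e^{-L}=1+1/t$. It thus adds at most $1/t$ to the loss at each affected context. Such a context has a logit of magnitude greater than $L/2>\sqrt2$, so there are at most $N^2/2$ of them. Therefore
$$\mathcal E^{\rm arm}(\tilde q)+\frac{\|\tilde q\|^2}{2t}\le\mathcal E^{\rm ebm}(r)+\frac{N^2}t\le\mathcal E^{\rm ebm}(r)+3362\,H^2\,\frac{\|r\|^2}{2t}.$$
Minimizing over $r$ proves the upper bound.

**Matching example.** Put $\Lambda=\log t$. Let $r=4\Lambda/H$ on the $H$ nonempty prefixes of the phrase and $r=0$ elsewhere. Take $\rho=p_r$. Then
$$K^{\rm ebm}(t)\le\frac{8\Lambda^2}{Ht}.$$
The partition function is at least $t^3$. A response that leaves the phrase within its first $\lceil H/2\rceil$ tokens has reward at most $2\Lambda$. These responses therefore have total mass at most $1/t$.

Fix any $q$, and consider one of the first $\lceil H/2\rceil$ contexts $s$ along the phrase. If some logit at $s$ has magnitude above $\Lambda/8$, the penalty at $s$ is at least $\Lambda^2/(128t)$.

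Otherwise, the ARM leaves the phrase at $s$ with probability at least $t^{-1/2}$. Multiplying by $\rho(s)\ge15/16$ gives an exit mass $u\ge\frac{15}{16}t^{-1/2}$. The exit mass of the data is $w\le1/t\le\frac4{15}u$. By the log-sum inequality and Lemma 2(ii), the loss at $s$ is at least
$$d(w,u)\ge\frac{(u-w)^2}{5u}\ge\frac1{10\sqrt t}\ge\frac{\Lambda^2}{80t},$$
where we used $\sqrt t\ge\Lambda^2/8$. Summing over these contexts gives $K^{\rm arm}(t)\ge H\Lambda^2/(256t)$, which proves the claimed ratio. Finally, $K^{\rm ebm}(t)>0$ because $\rho\ne p_{\rm ref}$. ∎

**Proof of (3).** Take $V=2$ and one prompt. Along one fixed response, let the reference choose the next token of that response with probability $1-1/T$. Let it be uniform elsewhere. Put $r=6/T$ on the nonempty prefixes of this response and $r=0$ elsewhere, and take $\rho=p_r$. By (4),
$$\int_0^\infty\Delta^{\rm ebm}\le18/T.$$

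The response has reference probability at least $1/4$ and maximal reward, so every context on it has mass at least $1/4$. At such a context $s$, the data leave the response with probability $e^{-V_{\mathcal M(r)}(s)}/T\le1/T$. At depth at most $T/2$, this probability is at most $4e^{-3}/T<1/(5T)$.

By Lemma 2(ii), each of these at least $T/2$ contexts contributes at least $4/(125T)$ to $\Delta_0$. Hence $\Delta_0\ge1/64$. The initial ARM gradient vanishes at contexts off the response, and its squared norm is at most $2/T$. By Lemma 1,
$$\Delta^{\rm arm}(t)\ge\frac1{64}-\frac{2t}T.$$
Taking $t=T/256$ proves (3). ∎

### A.6 Proof for n-gram models (Proposition 5)

Let $\eta_k(w)$ be the ARM parameter of string $w$ at position $k$, and let $q$ be the resulting table. For $1\le k<T$ and $0\le|w|\le\min(n,k)$, define
$$A_k(w)=\log\frac1V\sum_a\exp\sum_{w'}\eta_{k+1}(w'),$$
where $w'$ ranges over the nonempty suffixes of $wa$ of length at most $n$. Set $A_T=0$. Writing $w^-$ for $w$ without its first token, define EBM parameters by
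$$\theta_k(w)=\eta_k(w)-D_k(w),\qquad D_k(w)=A_k(w)-A_k(w^-).$$
Since $D_k$ depends only on $\eta_{k+1}$, this map is bijective. Summing $D_k$ over the suffixes of a prefix gives $V_q-A_k(\varnothing)$. The resulting reward thus equals $\mathcal M^{-1}(q)$ up to a constant on each level, and the two models define the same distribution.

We have $D_k(w)=0$ if $|w|=n$, and $|D_k(w)|\le\max_a|\eta_{k+1}(wa)|$ if $|w|<n$ and $k<T$. Let a superscript $(\ell)$ denote the parameters of strings of length $\ell$. Then $\|D^{(\ell)}\|\le\|\eta^{(\ell+1)}\|$, with $\eta^{(n+1)}=0$.

This gives $\|\theta\|\le2\|\eta\|$. It also gives
$$\|\eta^{(\ell)}\|\le\sum_{\ell'\ge\ell}\|\theta^{(\ell')}\|\le\sqrt n\,\|\theta\|,$$
so $\|\eta\|\le n\|\theta\|$. Applying (5) with $\beta=2$ and $\beta=n$ completes the proof. ∎
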